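# The Exact Cost of the Similarity Radius in $\alpha$-Equitable $k$-Center

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\alpha$-equitable $k$-center, the distance from a point to its center may exceed that of similar points by a factor of at most $\alpha\ge2$. Chakrabarti, Dickerson, Esmaeili, Srinivasan and Tsepenekas introduced the problem and gave a $5\psi$-approximation when similar points are at most $\psi\ge1$ times the unconstrained optimum apart. Their hardness bound is the factor $2$ inherited from $k$-center. We determine the best possible ratio for every $\alpha\ge2$ and $\psi\ge2\alpha^2+2\alpha-2$. It is $\psi+1+(\psi+2)/\alpha$, which is $3\psi/2+2$ for $\alpha=2$. A polynomial-time algorithm attains this ratio with $k$ centers, and beating it is W[1]-hard even with $O(k)$ centers. We also determine the Price of Fairness with $2k$ centers for all $\alpha,\psi\ge2$. It equals $\min\{\alpha\psi/(\alpha-1),\,(1+1/\alpha)(\psi+1)\}$, and no larger number of centers depending only on $k$ lowers it.

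## 1 Introduction

A center-based clustering selects a few points of a metric space as centers and sends every point to one of them. The length of that trip measures how well the point is served. If the points are people, such as patients sent to clinics, they may also compare their trips with those of their peers. Chakrabarti et al. [2] formalized this concern by requiring that nobody travel more than $\alpha$ times as far as the people similar to them.

Their guarantees depend on how far apart similar points can be, and deteriorate as this radius grows. We ask how much of the deterioration is unavoidable. It turns out that the radius forces a linear loss, and that both the slope and the additive term can be found exactly.

### 1.1 Formal problem definitions

An instance consists of a metric space $(\mathcal C,d)$ with $n$ points, an integer $k\ge2$, a number $\alpha\ge2$, and a *similarity set* $\mathcal S_j\subseteq\mathcal C$ for each point $j$. A solution is a set of centers $S\subseteq\mathcal C$ with an assignment $\phi:\mathcal C\to S$. A point need not use its nearest center, and a center need not use itself. Write $f(j)=d(j,\phi(j))$. The *cost* of the solution is $\max_jf(j)$.

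A solution is *fair* if every $j$ with $\mathcal S_j\neq\emptyset$ satisfies the constraint of the variant under consideration:

- **EqCenter-PP:** $f(j)\le\alpha\min_{j'\in\mathcal S_j}f(j')$.
- **EqCenter-AG:** $f(j)\le\frac{\alpha}{|\mathcal S_j|}\sum_{j'\in\mathcal S_j}f(j')$.

A fair solution with two centers always exists for $\alpha\ge2$, but may not exist for $\alpha<2$ [2]. Let $R^*$ be the least cost of a fair solution with at most $k$ centers, and $R^*_{unf}$ the least cost when fairness is ignored. Let $R_m$ be the largest $d(j,j')$ with $j'\in\mathcal S_j$, or $0$ if there is no such pair. The following assumption is made in [2], where it is credited to [1].

**Assumption 1.1.** $R_m\le\psi R^*_{unf}$ for a constant $\psi$.

### 1.2 Contributions and discussion of the results

For $\psi\ge1$, Theorems 1.5 and 1.6 of [2] give cost $5\psi R^*$ with $k$ centers and cost $5\psi R^*_{unf}$ with $2k$ centers. The second bound concerns the *Price of Fairness* (PoF), the ratio of the fair cost to $R^*_{unf}$. We describe the limits of both guarantees using
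$$\rho_c=\min\Big\{\frac{\alpha\psi}{\alpha-1},\ \ \psi+1+\frac{\psi+c}{\alpha}\Big\},\qquad c\in\{1,2\}.$$
The second term is the minimum for $\psi\ge\alpha^2-1$ when $c=1$, and for $\psi\ge\alpha^2+\alpha-2$ when $c=2$. All three theorems below hold for both variants and refer to instances satisfying Assumption 1.1.

**Theorem 1.2.** *Fix rationals $\alpha,\psi\ge2$, $\beta\ge1$ and $\varepsilon>0$. Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm running in time $F(k)n^{O(1)}$, with $F$ computable, always finds a fair solution with at most $\beta k$ centers and cost at most $(\rho_2-\varepsilon)R^*$.*

*Assuming only $\mathrm P\ne\mathrm{NP}$, the same holds for polynomial-time algorithms with $\rho_2$ replaced by $\min\{\frac{\alpha\psi}{\alpha-1},\psi+\frac{\psi+2}{\alpha}\}$.*

In particular, without Assumption 1.1 every constant-factor approximation is NP-hard, even with $O(k)$ centers. Our next result matches Theorem 1.2 without any extra center.

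**Theorem 1.3.** *For $\alpha\ge2$ and $\psi\ge2\alpha^2+2\alpha-2$, a polynomial-time algorithm finds a fair solution with at most $k$ centers and cost at most $\rho_2R^*=(\psi+1+\frac{\psi+2}{\alpha})R^*$.*

The third result needs no complexity assumption.

**Theorem 1.4.** *Let $\alpha,\psi\ge2$.*

1. *Every instance has a fair solution with at most $2k$ centers and cost at most $\rho_1R^*_{unf}$. One with at most $2k$ centers and cost at most $\frac{\alpha\psi}{\alpha-1}R^*_{unf}$ can be found in polynomial time.*
2. *For every $\varepsilon>0$ there is a $k$ with the following property. For every $K$, some instance with this $k$ has no fair solution with at most $K$ centers and cost at most $(\rho_1-\varepsilon)R^*_{unf}$.*

For $\alpha=2$ we obtain the following values. The case $\psi=2$ is the one regarded as canonical in [2].

| Quantity | Range | Bound in [2] | Optimal value |
|---|---|---|---|
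| Approximation ratio, $k$ centers | $\psi\ge10$ | $5\psi$ | $3\psi/2+2$, if $\mathrm{FPT}\ne\mathrm W[1]$ |
| Approximation ratio, $2k$ centers | $\psi=2$ | $10$ | $4$, if $\mathrm P\ne\mathrm{NP}$ |
| PoF, $2k$ centers | $\psi\ge2$ | $5\psi$ | $\min\{2\psi,\ 3(\psi+1)/2\}$ |

We do not determine the optimal ratio with exactly $k$ centers for $\psi<2\alpha^2+2\alpha-2$.

Section 2 derives all the lower bounds from one construction, in which a single poorly served point forces a sequence of ever longer assignments. Section 3 proves the upper bounds. Obtaining the exact additive term there appears to require solving a set cover problem optimally. We show that either a complementary covering problem has a small solution, which serves equally well, or the search can be confined to $O(n^4)$ candidates.

### 1.3 Related work

For ordinary $k$-center the optimal ratio is $2$ [7, 8, 9]. We know of no published improvement of the bounds in [2] for the equitable problem. That problem follows the principle of Dwork et al. [6] that similar individuals deserve similar outcomes. Another notion of individual fairness gives each point its own service radius [12]. Tight hardness results have recently appeared for facility location with such radii [4] and for group-fair $k$-center [14]. Neither model compares the assignment distances of different points.

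We borrow several tools. Assigning each point to the farther end of a diameter is Lemma 2.2 of [2]. Guessing the optimum and charging separated points to optimal clusters is due to Hochbaum and Shmoys [8]. Growing a separated set so that it stays connected appears in [13] and [2]. Lemma 3.6 uses the usual analysis of greedy set cover [11]. Our reductions start from gap versions of dominating set [3, 5]. Jin et al. [10] earlier used gap set cover to prove running-time lower bounds for ordinary $k$-center.

## 2 Lower bounds for EqCenter-PP and EqCenter-AG

Fix $\alpha,\psi\ge2$, $c\in\{1,2\}$ and a small $\varepsilon>0$. We use $c=1$ for the PoF and $c=2$ for hardness.

**Observation 2.1.** There are rationals $b,t,e$ with $\psi+t+e>\rho_c-\varepsilon$ and
$$\frac c{2\alpha}\le b\le c,\qquad b\le t<\frac{\psi+b}{\alpha},\qquad 0\le e\le\min\{1,b\},\qquad t+e<\frac{\psi}{\alpha-1}.\tag{1}$$
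Alternatively, (1) can be met with $e=0$ and $\psi+t>\min\{\frac{\alpha\psi}{\alpha-1},\psi+\frac{\psi+c}{\alpha}\}-\varepsilon$.

*Proof.* Let $\theta=\psi/(\alpha-1)$, so that $\psi+\theta=\alpha\psi/(\alpha-1)$. If $c\ge\theta$, take $b=t$ slightly below $\theta$ and $e=0$. Otherwise $c<(\psi+c)/\alpha<\theta$. Then take $b=c$, take $t$ slightly below $(\psi+c)/\alpha$, and take $e$ either slightly below $\min\{1,\theta-t\}$ or equal to $0$. ∎

Choose a rational $\eta>0$ with $(\alpha-1)(t+e)+2\alpha\eta<\psi$. Then
$$\alpha(x+2\eta)<\psi+x\qquad\text{for all }x\le t+e.\tag{2}$$
Put $b_0=c$ and choose sequences
$$\frac{c}{2\alpha}=b_1\le\dots\le b_{L-2}=b_{L-1}=b_L=b,\qquad 0=e_0\le\dots\le e_N=e,$$
with $L\ge3$ and all increments at most $\eta$. These choices depend only on $\alpha,\psi,c,\varepsilon$.

**The construction.** The input is an integer $K\ge1$ and a finite metric space $(V,\delta)$ whose nonzero distances lie in $\{1,c\}$. Let $M=K^2+1$. Let $\Omega$ consist of all triples $(v,J,p)$ with $v\in V$, $J\subseteq[M]$, $|J|\le K$ and $p\in[M]$. For distinct triples $y,y'$ with first coordinates $v,v'$, put $\delta(y,y')=\max\{1,\delta(v,v')\}$. This is a metric on $\Omega$.

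The instance has *layers* $\{(i,y):y\in\Omega\}$ for $0\le i\le L$, and a *head* $\{x_{\ell,p}:0\le\ell\le N,\ p\in[M]\}$. Its metric is the shortest-path metric of the following edges.

- The points $(i,y)$ and $(i,y')$ are joined with length $\min\{\delta(y,y'),b_i\}$.
- The points $(i,y)$ and $(i+1,y)$ are joined by a *rail* of length $\psi$.
- Any two head points are joined with length $\min\{1,b\}$.
- The points $x_{\ell,p}$ and $(L,(v,J,p'))$ are joined by a *link*, of length $t$ if $p\in J$ and $t+e_\ell$ otherwise.

For $y=(v,J,p)$, consider the chain
$$(0,y),\ (1,y),\ \dots,\ (L,y),\ x_{0,p},\ x_{1,p},\ \dots,\ x_{N,p}.$$
The similarity set of each point consists of its successor in such a chain, and that of $x_{N,p}$ is empty. Thus the PP and AG constraints coincide, and $R_m\le\psi$.

**Observation 2.2.** If $|V|>k$, then $R^*_{unf}\ge1$, so Assumption 1.1 holds.

Indeed, some point of layer $0$ is not a center, and all edges at that point have length at least $1$.

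**Lemma 2.3.** *Suppose that for every set of at most $K$ points of $V$, some $v\in V$ has distance $c$ from all of them. Then every fair solution with at most $K$ centers costs at least $\psi+t+e$.*

*Proof.* Given the solution, choose $y=(v,J,p)$ as follows.

- Let $v$ have distance $c$ from every $v'$ occurring in a center $(j,(v',J',p'))$.
- Let $J$ be the set of all $p'$ such that some $x_{\ell,p'}$ is a center.
- Let $p$ avoid every $J'$ occurring in a center. This is possible because $M>K^2$.

Every center $(j,y')$ then has $\delta(y,y')=c$. We follow the chain of $y$.

*The layers.* A path from $(0,y)$ to a center either stays in layer $0$ or uses a rail. Hence $f(0,y)\ge c>\alpha b_1$.

For $i\ge1$ write $i^-=\max\{i-1,1\}$. We claim that every path from $(i,y)$ to a center in a layer $j\ne i$ has length at least $\psi+b_{i^-}$. The path uses a rail. If it uses a second rail or a link, its length is at least $\psi+b$. Otherwise $j=i\pm1$ and the path stays in these two layers. Since $\min\{\delta,b_{i^-}\}$ is a metric, its remaining edges have total length at least $b_{i^-}$. This proves the claim. For $i<L$ the same bound holds for centers in the head, as reaching them takes a rail and a link.

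Suppose that $1\le i<L$ and $f(i-1,y)>\alpha b_i$. Fairness gives $f(i,y)>b_i$, so $(i,y)$ is assigned outside its layer. By the claim and (2),
$$f(i,y)\ge\psi+b_{i^-}>\alpha b_{i+1}.$$
By induction, $f(L-1,y)\ge\psi+b>\alpha t$, and so $f(L,y)>t$.

All centers in layer $L$ are within $b\le t$ of $(L,y)$. By the choice of $J$, all centers in the head are within $t$ of it as well. Thus $(L,y)$ is assigned to another layer, and $f(L,y)\ge\psi+b>\alpha t$.

*The head.* All centers in the head or in layer $L$ are within $t+e_\ell$ of $x_{\ell,p}$. We claim that every other center $(j,y')$ has distance at least $\psi+t+e_\ell$ from $x_{\ell,p}$.

A path to that center contains a link and a rail. If these are its only edges, it passes through $(L,y')$, and the link has length $t+e_\ell$ by the choice of $p$. Otherwise one of its first three edges is different from these two. That edge has an end in the head or in layer $L-1$ or $L$, so its length is at least $\min\{1,b\}\ge e_\ell$. The claim follows.

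Consequently, if the predecessor of $x_{\ell,p}$ in the chain has assignment distance above $\alpha(t+e_\ell)$, then $f(x_{\ell,p})\ge\psi+t+e_\ell$. We verified this hypothesis for $\ell=0$, and (2) carries it from $\ell$ to $\ell+1$. Hence $f(x_{N,p})\ge\psi+t+e$. ∎

*Proof of Theorem 1.4(2).* Take $c=1$ and $k=L+2$. Let $V$ be a uniform metric on more than $\max\{k,K\}$ points. The head and each layer have diameter at most $1$, so Observation 2.2 gives $R^*_{unf}=1$. By Lemma 2.3, every fair solution with at most $K$ centers costs more than $\rho_1-\varepsilon$. ∎

*Proof of Theorem 1.2.* Let $\gamma(G)$ denote the domination number of a graph $G$. For every constant $C$, distinguishing $\gamma(G)\le q$ from $\gamma(G)>Cq$ is NP-hard [5]. It is also W[1]-hard with parameter $q$ [3, Theorem 4.1].

Take $c=2$ and $C=\beta(2L+4)$. Given $G=(V,E)$ and $q$, let $\delta$ be $1$ on edges and $2$ on non-edges, and put
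$$k=2(L+1)q+2,\qquad K=\lfloor\beta k\rfloor\le Cq.$$
We may assume $|V|>K$, since otherwise $\gamma(G)>Cq$ is impossible. The constructed instance therefore satisfies Assumption 1.1.

Suppose that $D$ is a dominating set of size at most $q$. Open two head points, together with $(i,(v,\emptyset,1))$ and $(i,(v,\emptyset,2))$ for all $i$ and all $v\in D$. Every point has a center other than itself within distance $1$, and we assign it there. Every edge has length at least $1/\alpha$, so all assignment distances lie in $[1/\alpha,1]$. The solution is fair, and $R^*\le1$.

If $\gamma(G)>Cq$, then Lemma 2.3 applies, and every fair solution with at most $\beta k$ centers costs more than $\rho_2-\varepsilon$. The number of points is at most $|V|$ times a computable function of $q$, and $k=O(q)$. This proves the first statement.

For the second, use the choice $e=0$ from Observation 2.1. All links now have length $t$, so the proof of Lemma 2.3 needs no special choice of $J$ or $p$. We may keep only $J=\emptyset$ and $p\in\{1,2\}$, which makes the reduction polynomial. ∎

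## 3 Matching algorithms for EqCenter-PP and EqCenter-AG

A set is *$\lambda$-separated* if its pairwise distances exceed $\lambda$. It is *$\lambda$-connected* if any two of its points are joined by a sequence in the set with steps at most $\lambda$. A *diametral pair* of a set is a pair of its points at maximum distance.

**Observation 3.1.**

(a) If $B$ has diameter $\Delta$, then for each point of $B$, the farther member of a diametral pair has distance in $[\Delta/2,\Delta]$ from it [2, Lemma 2.2].

(b) Suppose that a $\lambda$-connected set has a point within $\theta+\lambda$ of $x$ and a point at distance at least $\theta$ from $x$. Then it has a point whose distance from $x$ lies in $[\theta,\theta+\lambda]$.

For (b), walk from the first point to the second and stop as soon as the distance is at least $\theta$.

Fix $s\ge R_m$. Call two points *neighbors* if their distance is at most $s$, and call the maximal $s$-connected sets *components*. Components can be treated separately. For either variant it suffices to ensure $f(y)\le\alpha f(x)$ for all neighbors $x,y$.

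### 3.1 From a decomposition into blocks to a fair assignment

We work in one of two settings: $c=1$ and $s\ge\alpha^2-1$, or $c=2$ and $s\ge2\alpha^2+2\alpha-2$. Define
$$t=\frac{s+c}{\alpha},\qquad T=s+1+t,\qquad\sigma=\frac T\alpha=t+\frac{t+1-c}{\alpha}.$$
The target cost is $T$. We have $t\ge\alpha$ in the first setting and $t\ge2\alpha+2\ge6$ in the second. In both, $s\ge c+2$, which gives $1+t\le s$. It follows that
$$2c\le t,\qquad t+c\le\sigma\le s,\qquad2\sigma\le T,\qquad \alpha t\le T.\tag{3}$$

Let $X$ be a component of diameter greater than $T$, in which some centers have been opened. An *option* of a point $x$ is a distance of at most $T$ from $x$ to an open center. An *envelope* is a function $g:X\to[0,T]$ such that

- each $g(x)$ is an option of $x$ or equals $T$, and
- $g(y)\le\alpha g(x)$ for all neighbors $x,y$.

A point $x$ is *settled* if $g(x)$ is an option of $x$ for some envelope $g$. Opening more centers keeps it settled.

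The second condition is automatic when $g(x)\ge\sigma$. In particular, a point with an option of at least $\sigma$ is settled: use that option there and $T$ elsewhere.

**Lemma 3.2.** *If every point of $X$ is settled, then $X$ has a fair assignment of cost at most $T$.*

*Proof.* Take one settling envelope for each point. Their pointwise minimum is an envelope. Any value of it below $T$ is an option. If its value at $x$ is $T$, then the envelope settling $x$ has value $T$ there, so this is an option too. ∎

All envelopes below are explicit, so the assignment can be computed in polynomial time.

A *decomposition* of $X$ is an ordered partition into *blocks*, each of one of two types.

- A *wide* block $B$ comes with a number $\lambda\in[t,\sigma]$ and a $\lambda$-connected set $A\subseteq B$. Every point of $B$ has a point of $A$ within distance $c$, and one at distance at least $\lambda$. All points of later blocks are farther than $\sigma$ from $A$.
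- A *narrow* block $B$ has diameter at most $2\sigma$. All points of later blocks are farther than $\sigma$ from $B$.

Let $\partial B$ be the set of points of $B$ with a neighbor outside $B$. For a narrow block it is nonempty, since $B\ne X$.

The *anchors* of a wide block are the points of its set $A$. For a narrow block we may choose as anchors any $A\subseteq B$ such that every point of $\partial B$ is within $c$ of $A$. We always open all anchors of all blocks.

For $z\in\partial B$, let $a(z)$ be an anchor of $B$ within $c$ of $z$. Every neighbor $w$ of $z$ satisfies
$$d(w,a(z))\le s+c=\alpha t.\tag{4}$$
This distance exceeds $\sigma$ if $w$ belongs to a later block.

**Lemma 3.3.** *Every point of a wide block $B$ is settled.*

*Proof.* By (4), each point of $B$ with a neighbor in an earlier block has an option in $(\sigma,\alpha t]$. So does each point of a later block with a neighbor in $B$. Let $g$ take these options. At the remaining points of $B$, let $g$ take an option in $[\lambda,2\lambda]$, which exists by Observation 3.1(b). All values specified so far lie in $[\lambda,\alpha\lambda]$. Put $g=T$ elsewhere.

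If $g(x)<\sigma$, then $x$ lies in $B$ and has no neighbor in an earlier block. Thus $x$ and all its neighbors have values in $[\lambda,\alpha\lambda]$, and $g$ is an envelope. ∎

Call a point $y$ of a narrow block $B$ *deep* if $d(y,\partial B)>t+1-c$.

**Lemma 3.4.** *In a narrow block $B$, all points that are not deep are settled. The deep points are settled in each of the following cases.*

- **Case (A).** *There are open centers $z\in B$ and $w\notin B$ with $d(z,w)\le\sigma$.*
- **Case (B).** *There is a set $Z\subseteq\partial B$ such that every deep point is within $t+1$ of $Z$, and every point of $Z$ has an open neighbor outside $B$.*
- **Case (C).** *We have $d(B,X\setminus B)>\sigma$. For some $\mu$, every point of $B$ has an option in $[\mu,2\mu]$, and on $\partial B$ this option can be chosen to be at least $t$.*

*Proof.* If $y$ is not deep, take $z\in\partial B$ within $t+1-c$ of $y$, and a neighbor $w\notin B$ of $z$. Then $d(y,a(w))\le(t+1-c)+s+c=T$. This distance exceeds $\sigma$ whether the block of $w$ comes before or after $B$. So $y$ is settled.

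A deep point $y$ is not in $\partial B$, so it is farther than $s\ge\sigma$ from every point outside $B$. In Case (A), either $d(y,z)\in[\sigma,T]$, or $d(y,z)<\sigma$ and then $d(y,w)\in[\sigma,T]$. In Case (B), an open center outside $B$ is within $t+1+s=T$ of $y$. In both cases $y$ has an option of at least $\sigma$.

In Case (C), let $g$ take the stated options on $B$. At each outside point with a neighbor in $B$, take an option in $(\sigma,\alpha t]$ given by (4). Put $g=T$ elsewhere. If $g(x)<\sigma$, then $x\in B$. Its neighbors in $B$ have values at most $2\mu\le\alpha g(x)$. If it has a neighbor $w$ outside $B$, then $g(x)\ge t$ and $g(w)\le\alpha t$. So $g$ is an envelope. ∎

### 3.2 The optimal ratio with $k$ centers

Here $c=2$, and distances are scaled so that $R^*=1$. Fix an optimal fair solution. An *optimal cluster* is the nonempty set of points assigned to one of its centers. Each has diameter at most $2$.

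**Lemma 3.5.** *In polynomial time we can find a decomposition of $X$ in which the anchor set of every wide block is $2$-separated.*

*Proof.* Let $U$ be the set of points not yet placed in blocks. To build the next block, we maintain a $2$-separated, $\sigma$-connected set $A\subseteq U$, initially a single point, and repeat the following steps.

1. While some $x\in U$ has $2<d(x,A)\le\sigma$, add it to $A$. Then put $B=\{x\in U:d(x,A)\le\sigma\}$. Every point of $B$ is within $2$ of $A$.
2. Let $\lambda\ge t$ be least such that $A$ is $\lambda$-connected. Let $m\in B$ minimize $\max_{a\in A}d(m,a)$, and let $\mu$ be this minimum.
3. If $\mu\ge\lambda$, output $B$ as a wide block.
4. If $t\le\mu<\lambda$, replace $A$ by $\{m\}\cup\{a\in A:d(a,m)>2\}$ and return to Step 1.
5. If $\mu<t$ and no pair $z\in B$, $w\in U\setminus B$ has $d(z,w)\le\sigma$, output $B$ as a narrow block.
6. Otherwise take such a pair. If $d(m,z)>2$, replace $A$ by $\{m,z\}$. If not, replace it by $\{z\}\cup\{a\in A:d(a,z)>2\}$. Return to Step 1.

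The output in Step 3 satisfies the definition of a wide block. When $\mu<t$, all of $B$ is within $t+2\le\sigma$ of $m$, which justifies Step 5.

In Step 6, the new set is $2$-separated and lies within $t+2\le\sigma$ of $z$, so it is $\sigma$-connected. Every point of $B$ is within $\sigma$ of it in the first case, and within $4\le\sigma$ of it in the second. The point $w$ is also within $\sigma$ of it. Thus $B$ grows strictly.

In Step 4, the new set is $2$-separated and $\mu$-connected, and every point of $B$ is within $4\le\mu$ of it. Hence $B$ does not shrink. If $B$ stays the same, all points added in Step 1 belong to $B$. The set then remains $\mu$-connected, so $\lambda$ strictly decreases.

The set $B$ grows at most $n$ times, and $\lambda$ is always $t$ or a pairwise distance. A block is therefore output after polynomially many rounds. ∎

The centers in Case (B) will be charged to the optimal clusters that contain deep points. This leaves no room for an approximate choice of $Z$. The next lemma lets us avoid any loss.

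**Lemma 3.6.** *Let $B$ and $Z$ be sets of size at most $n$, where $n\ge2$. Suppose that a relation "near" between them is given, and that every element of $B$ is near some element of $Z$. Given $1\le h\le n$, in time polynomial in $n$ we can find one of the following.*

1. *A set $P\subseteq B$ with $|P|\le h-2$ such that no element of $Z$ is near all of $P$.*
2. *A list of $O(n^4)$ subsets of $Z$, each of size at most $h$, such that for any $h$ or fewer elements of $B$, some listed subset contains a near element for each of them.*

*Proof.* For $h\le2$, list all subsets of size at most $h$. Otherwise put $r=n^{1/(h-2)}$, so that $r^h\le n^3$. Start with $H=B$. While $H\ne\emptyset$ and some $z\in Z$ is near at least $|H|/r$ elements of $H$, select $z$ and delete those elements from $H$.

Suppose that this stops with $H\neq\emptyset$. By averaging, for every nonempty $Z'\subseteq Z$, some $p\in H$ is near fewer than $|Z'|/r$ elements of $Z'$. Choose such elements repeatedly, with $Z'$ the set of elements near all previous choices. Since $r^{h-2}=n$, the set $Z'$ is empty after at most $h-2$ choices. This is the first outcome.

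Otherwise $H$ becomes empty after $N\le r\ln n+1$ selections, and every element of $B$ is near a selected element. List all sets of at most $h$ selected elements. Their number is
$$\sum_{i\le h}\binom Ni\le r^h\Big(1+\frac1r\Big)^N\le n^3\exp(N/r)=O(n^4).\qquad∎$$

**Lemma 3.7.** *Let $B$ be narrow, and let $\kappa$ be the number of optimal clusters containing a deep point of $B$. In polynomial time, without knowing $\kappa$, we can find a $2$-separated anchor set $A$ for $B$ and a set $E$ of extra centers that settle $B$. Moreover, either $E=\emptyset$, or $A\subseteq\partial B$ and $|E|\le\kappa$.*

*Proof.* Unless stated otherwise, let $A$ be a maximal $2$-separated subset of $\partial B$. If there are no deep points, take $E=\emptyset$. So assume $\kappa\ge1$.

If some $z\in B$ and $w\notin B$ have $d(z,w)\le\sigma$, then $z\in\partial B$ by (3). Choose $A$ to contain $z$ and take $E=\{w\}$, so that Case (A) applies. From now on assume $d(B,X\setminus B)>\sigma$. Let $u,v$ be a diametral pair of $B$, and let $\Delta=d(u,v)\le T$.

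*First suppose that some $o\in B$ has $d(o,\partial B)\ge t$.* Put $D=\max_{y\in B}d(o,y)\ge t\ge6$. We find a number $\mu\ge D/2$ and a $2$-separated set $Q\subseteq B$ containing $o$, such that every point of $B$ has a point of $Q$ at distance in $[\mu,2\mu]$.

If $u$ and $v$ are both farther than $2$ from $o$, take $Q=\{o,u,v\}$ and $\mu=\Delta/2$. Otherwise $\Delta\le D+2$. Choose $p\in B$ with $d(o,p)=D$. Let $m\in B$ minimize $\max\{d(m,o),d(m,p)\}$, and let $\mu\ge D/2$ be the minimum.

- If $m$ is farther than $2$ from both $o$ and $p$, take $Q=\{o,m,p\}$. This set is $\mu$-connected, and every point of $B$ is within $D\le2\mu$ of $o$. So Observation 3.1(b) applies with $\theta=\lambda=\mu$.
- Otherwise $\mu\ge D-2$, so $2\mu\ge D+2\ge\Delta$. Take $Q=\{o,p\}$ and use the farther of these two points.

Extend $Q$ to a maximal $2$-separated subset $A$ of $B$, and take $E=\emptyset$. If $\mu\ge t$, Case (C) applies directly. If $\mu<t$, it applies because every $z\in\partial B$ has the option $d(z,o)\in[t,2\mu]$.

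*Now suppose that there is no such $o$.* Call $p\in B$ and $z\in\partial B$ near if $d(p,z)<t$. Apply Lemma 3.6 to $B$ and $\partial B$ for $h=1,2,\dots,n$, stopping as soon as one of the following happens.

- The lemma returns a set $P$. Take $E=P\cup\{u,v\}$. The distance from a point of $B$ to its farthest point of $E$ lies in $[\Delta/2,\Delta]$, and is at least $t$ on $\partial B$. So Case (C) applies.
- The lemma returns a list, and every deep point is within $t+1$ of some one listed set $Z$. Let $E$ contain an outside neighbor of each point of $Z$. Then Case (B) applies.

In both cases $|E|\le h$. It remains to see that we stop by $h=\kappa$. The $\kappa$ optimal centers serving deep points lie in $B$, because deep points have no outside neighbors. If the lemma returns a list for $h=\kappa$, some listed set is within $t$ of each of these centers. It is therefore within $t+1$ of every deep point. ∎

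*Proof of Theorem 1.3.* If $n\le k$, assign every point to itself. Otherwise $R^*$ is a positive pairwise distance. We try every candidate, discard runs that fail or open more than $k$ centers, and return the cheapest remaining solution.

Consider the correct guess, scaled to $R^*=1$, and put $s=\max\{R_m,\,2\alpha^2+2\alpha-2\}$. Since $R^*_{unf}\le R^*$, we have $s\le\psi$ and hence $T\le\rho_2$. Every optimal cluster lies in one component, together with its center. We show that no component receives more centers than it has optimal clusters.

In a component of diameter at most $T$, test whether a single center in it gives a fair assignment, and use it if so. If not, the component has at least two optimal clusters, and we use Observation 3.1(a).

In any other component, apply Lemmas 3.5 and 3.7. Lemmas 3.2–3.4 give a fair assignment of cost at most $T$. Anchors of different blocks are more than $\sigma>2$ apart. Thus all anchors together are $2$-separated, and they lie in distinct optimal clusters.

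Suppose that a narrow block $B$ has extra centers. An optimal cluster containing a deep point of $B$ lies within $2$ of that point. It is therefore contained in $B$, and it avoids $\partial B$ because $t-1>2$. Since $A\subseteq\partial B$, it contains no anchor. These $\kappa$ clusters pay for the extra centers of $B$, and no cluster is charged twice. ∎

### 3.3 The PoF with $2k$ centers

We may assume $R^*_{unf}>0$. Fix an optimal unconstrained solution that assigns each point to a nearest center. In this subsection, *cluster* refers to this solution. The following two lemmas together prove Theorem 1.4(1).

**Lemma 3.8.** *For $\psi\ge2$, a fair solution with at most $2k$ centers and cost at most $\frac{\alpha\psi}{\alpha-1}R^*_{unf}$ can be found in polynomial time.*

*Proof.* Guess $R^*_{unf}$ as before. Put $s=\max\{R_m,2R^*_{unf}\}\le\psi R^*_{unf}$ and $\theta=s/(\alpha-1)$, so that $\theta+s=\alpha\theta$. Each component is a union of clusters. Consider one with $j$ clusters and a diametral pair $u,v$. If $d(u,v)\le\alpha\theta$, use Observation 3.1(a).

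Otherwise start with $A=\{u\}$. While some point of the component is farther than $s$ from $A$, there is such a point $x$ with a neighbor $y$ within $s$ of $A$. Add $x$ to $A$ and mark $y$. The final set $A$ is $s$-separated, so $|A|\le j$.

Open $A$, the marked points and $v$. These are at most $2j$ centers, and they form an $s$-connected set. Every point of the component is within $s$ of a center, and has distance at least $\alpha\theta/2\ge\theta$ from $u$ or $v$. By Observation 3.1(b), all assignment distances can be chosen in $[\theta,\alpha\theta]$. ∎

**Lemma 3.9.** *For $\psi\ge\alpha^2-1$, there is a fair solution with at most $2k$ centers and cost at most $(\psi+1+\frac{\psi+1}\alpha)R^*_{unf}$.*

*Proof.* Scale to $R^*_{unf}=1$, and use Section 3.1 with $c=1$ and $s=\psi$. Observation 3.1(a) handles components of diameter at most $T$. We decompose every other component into unions of clusters, and open at most $2j$ centers for a block of $j$ clusters.

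Let $B$ be a union of $j$ clusters, with set of centers $O_B$. A *frame* for $B$ is a $\sigma$-connected set $A$ with $O_B\subseteq A\subseteq B$ and $|A|\le2j$. A single cluster has a frame.

Let $U$ be the union of the clusters not yet used. As the next block, take an inclusion-maximal union $B\subseteq U$ that has a frame. Every frame for $B$ is farther than $\sigma$ from each $w\in U\setminus B$. Otherwise we could add $w$ and its center to that frame, and add the cluster of $w$ to $B$.

Let $m\in B$ minimize $\max_{o\in O_B}d(m,o)$, with minimum $\mu$.

- If $\mu\ge\sigma$, then $B$ is wide, with any frame and $\lambda=\sigma$.
- If $t\le\mu<\sigma$, then $B$ is wide, with the frame $O_B\cup\{m\}$ and $\lambda=\mu$.
- If $\mu<t$, then $B$ lies within $t+1\le\sigma$ of $m$. Also $|O_B\cup\{m\}|\le2j-1$, since $m\in O_B$ when $j=1$. If some $z\in B$ and $w\in U\setminus B$ had $d(z,w)\le\sigma$, then adding $z$, $w$ and the center of $w$ to $O_B\cup\{m\}$ would give a frame for a larger union. So $B$ is narrow.

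Wide blocks use at most $2j$ centers. In a narrow block, take $O_B$ as the anchors. If the block has a deep point, its diameter exceeds $t\ge2$, so $j\ge2$. We then settle it with at most $j$ further centers.

If $d(B,X\setminus B)\le\sigma$, open a pair for Case (A). Otherwise, if every $o\in O_B$ is within $t$ of some $z_o\in\partial B$, open an outside neighbor of each $z_o$ and use Case (B). In the remaining case, some $o\in O_B$ has $d(o,\partial B)>t$. Open a diametral pair $u,v$ of $B$. Taking the farthest of $o,u,v$ from each point gives Case (C).

Lemmas 3.2–3.4 now give a fair assignment of cost at most $T=\psi+1+(\psi+1)/\alpha$. ∎
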